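# Information-theoretic limits of transfer learning for all learnable problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a learning problem with bounded loss can be solved to excess risk $\epsilon$ from $d(\epsilon)/\epsilon^2$ samples. We ask how many samples from a target $\mu'$ are needed when we can also sample a source $\mu$ with $D(\mu\|\mu')\le\Delta$. We assume no structure on the loss, and uniform convergence may fail. We show that about $d(\epsilon^2/\Delta)/\epsilon^2$ target samples suffice for $\Delta\le\epsilon\le\sqrt\Delta$, and that some problems need this many. When $d$ grows polynomially, our bounds match up to constants in both sample sizes. Up to logarithms, the result extends to every divergence that obeys data processing: $\epsilon^2/\Delta$ is replaced by the probability of the rarest event whose probability the shift can change by $\epsilon$. Thus a Kullback-Leibler (KL) bound yields a gain that a total variation bound cannot guarantee. The upper bounds are attained by reweighting individual source samples, whereas a single weight on the source empirical risk can be polynomially worse.

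## I. Introduction

In transfer learning, a few samples from the distribution of interest are supplemented by many samples from a related one. The basic question is how many target samples the source can save, given only that the two distributions are close.

Wu, Manton, Aickelin and Zhu [1], [2] studied this setting for general losses, using the mutual information method of [3]–[5]. They analyzed empirical risk minimization (ERM) with weight $\alpha$ on the target and $1-\alpha$ on the source. Their bound contains a term $(1-\alpha)\sqrt{D(\mu\|\mu')}$, which disappears only when the source is discarded. The earlier bound of Ben-David et al. [6] has the same form, and optimizing it over $\alpha$ gives the better of the source-only and target-only guarantees, up to constants. Hanneke and Kpotufe [7], [8] showed that such a minimum is optimal for many notions of relatedness. They also identified gains beyond it that arise in certain nonconvex problems. Further gains are known for nonparametric regression under covariate shift [9], [10].

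These results do not determine what a divergence bound is worth for an arbitrary problem. One obstacle is that a problem can be learnable without uniform convergence [11], so VC dimension and Rademacher complexity may give no information. We answer the question in terms of the ordinary sample complexity alone. Our contributions are the following.

1. We convert any single-domain learner into a transfer learner. Under a KL bound, the target sample has to pay for the complexity of the problem only at the coarser accuracy $\epsilon^2/\Delta$.
2. We extend the conversion to every divergence that obeys data processing, and identify the one feature of the divergence that matters.
3. We prove a corresponding lower bound for every such divergence and every sample complexity profile.

The main new tool is Lemma 2: learnability forces the loss function of a near-optimal hypothesis to have a short lossy description. Several ingredients are borrowed. Lemma 1 sharpens a converse lemma of [11]. The median split in Lemma 2 comes from feedback coding [12], and the prediction of a random function from a few of its values follows Haussler [13]. We also use chaining of mutual information [14], lossy compression of hypotheses [15], and the chain rule argument of Russo and Van Roy [16].

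## II. Problem formulation and main results

Let $\mathcal Z$ be a countable instance space, $\mathcal W$ a hypothesis space, and $\ell:\mathcal W\times\mathcal Z\to[0,1]$ a measurable loss. No bound depends on the size of $\mathcal Z$. For a distribution $\mu$ write
$$L_\mu(w)=\mathbb E_{Z\sim\mu}\,\ell(w,Z),\qquad v(\mu)=\inf_w L_\mu(w).$$
An algorithm receives $n_s$ IID samples from $\mu$ and $n_t$ from $\mu'$, and returns a possibly random $W\in\mathcal W$. Its *excess risk* is $\mathbb E L_{\mu'}(W)-v(\mu')$. Unless stated otherwise, $C$, $\lesssim$ and $\asymp$ refer to universal constants.

### A. The profile of a learning problem

A nonincreasing function $d:(0,1]\to[1,\infty)$ is a *profile* of the problem if, for every $\epsilon$, some learner has excess risk at most $\epsilon$ under every distribution when given
$$m(\epsilon):=\lceil d(\epsilon)/\epsilon^2\rceil$$
samples from that distribution. Every problem that is learnable in the distribution-free sense has a profile. A VC class has a constant profile. A problem with learning rate $n^{-1/p}$, $p>2$, has a profile of order $\epsilon^{2-p}$. Define
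$$d^*(\gamma):=\Big(\sum_{l\ge0:\ 2^l\gamma\le1}\sqrt{d(2^l\gamma)}\Big)^2 .$$
We always have $d(\gamma)\le d^*(\gamma)\le d(\gamma)\log_2^2(2/\gamma)$. If $d(x/2)\ge(1+c)d(x)$ for all $x$, then $d^*\asymp d$ with constants depending on $c>0$.

### B. Upper bound under the KL divergence

When $\epsilon\ge\sqrt\Delta$, learning from the source alone gives excess risk $O(\epsilon)$. The following theorem goes below this level.

**Theorem 1 (Excess risk under a KL bound).** *Let the problem have profile $d$, and let $0<\Delta\le\epsilon\le\sqrt\Delta$. If*
$$n_t\ge C\,\frac{d^*(\epsilon^2/\Delta)}{\epsilon^2},\qquad n_s\ge C\,\frac{d^*(\epsilon)}{\epsilon^2},$$
*then some algorithm has excess risk at most $C\epsilon$ for every pair with $D(\mu\|\mu')\le\Delta$.*

All theorems are proved in the Appendix. The algorithm gives each source point a weight in $[\frac12,\frac32]$, resamples according to these weights, and runs the single-domain learner.

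**Remark 1.** The proof uses only $\sum_z(\sqrt{\mu(z)}-\sqrt{\mu'(z)})^2\le\Delta$. It therefore covers both directions of the KL divergence and does not need absolute continuity.

Taking $\epsilon=\delta\sqrt\Delta/C$ gives a target sample size whose dependence on $\Delta$ is the same for all problems, however slowly they are learned.

**Corollary 1 (Removing the domain shift term).** *For every learnable problem and every $\delta\in(0,1)$ there is $c_\delta<\infty$ such that, for all small $\Delta$, excess risk $\delta\sqrt\Delta$ is attainable from $c_\delta/\Delta$ target samples and enough source samples.*

### C. Upper bound under other divergences

Let $\mathsf D$ be any divergence that vanishes on equal arguments and obeys the data processing inequality. Every $\phi$-divergence qualifies. For a radius $\Delta\ge0$, define the *resolution*
$$\gamma(\epsilon):=\inf\big\{\max(p,p'):\ |p-p'|\ge\epsilon,\ \mathsf D(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\Delta\big\}.$$
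If the set is empty, every admissible pair is within $\epsilon$ in total variation and the source alone suffices. We assume it is nonempty, so that $\gamma(\epsilon)\in[\epsilon,1]$.

**Theorem 2 (Excess risk under a general divergence).** *Let the problem have profile $d$. Put $\gamma=\gamma(\epsilon)$ and $\Lambda=\lceil\log_2(16/\gamma)\rceil$. If*
$$n_t\ge C\,\frac{\Lambda^2d(\gamma/\Lambda)}{\epsilon^2},\qquad n_s\ge C\,\frac{\Lambda^2d(\gamma/\Lambda)+(1+\epsilon/\gamma^2)\,d^*(\epsilon)}{\epsilon^2},$$
*then some algorithm has excess risk at most $C\epsilon$ for every pair with $\mathsf D(\mu\|\mu')\le\Delta$.*

### D. Lower bound

**Theorem 3 (Necessary sample sizes).** *Let $d\ge5$ be nonincreasing, and fix $\mathsf D$, $\Delta$ and $\epsilon\in(0,1]$. Suppose that*
$$n_t\le\frac{d(\gamma(\epsilon))}{32\epsilon^2}\qquad\text{or}\qquad n_s+n_t\le\frac{d(\epsilon)}{32\epsilon^2}.$$
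*Then there is a finite problem with profile $d$ on which every algorithm has excess risk at least $\epsilon/16$ for some pair with $\mathsf D(\mu\|\mu')\le\Delta$. Under the first condition this holds even if $\mu$ is known.*

Consider the KL divergence with $\Delta\le\epsilon\le\sqrt\Delta$. The choice $p'=\epsilon^2/(2\Delta)$, $p=p'-\epsilon/2$ has divergence at most $(p-p')^2/(p'(1-p'))\le\Delta$. Hence $\gamma(\epsilon/2)\le\epsilon^2/\Delta$, and excess risk below $\epsilon/32$ requires $n_t>d(\epsilon^2/\Delta)/(8\epsilon^2)$. Together with Theorem 1 this gives the exact rate.

**Corollary 2 (Polynomial rates).** *Let $d(\epsilon)=5\epsilon^{2-p}$ with $p>2$. Let $n_s\ge n_t$ and $\Delta^{-1}\le n_t\le\Delta^{-p}$. Among problems with profile $d$, the largest minimax excess risk under $D(\mu\|\mu')\le\Delta$ is, up to constants depending on $p$,*
$$n_s^{-1/p}+\sqrt\Delta\,(n_t\Delta)^{-1/(2p-2)}.$$

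The table compares three shifts of size $\tau\le1$ for this profile, with ample source data and $\tau^{-2}\le n_t\le\tau^{-2p}$.

| Shift | Order of $\gamma(\epsilon)$ | Worst-case minimax excess risk |
|---|---|---|
| $TV(\mu,\mu')\le\tau$ | $\epsilon$ | $\min(\tau,n_t^{-1/p})$ |
| $D(\mu\Vert\mu')\le\tau^2$ | $\epsilon^2/\tau^2$ | $\tau(n_t\tau^2)^{-1/(2p-2)}$ |
| $\lvert\mu'-\mu\rvert\le\tau\mu$ pointwise | $\epsilon/\tau$ | $\tau(n_t\tau^2)^{-1/p}$, up to logarithms |

All three shifts contribute the same term, of order $(1-\alpha)\tau$, to the bounds of [1]. Their minimax rates are nevertheless different.

**Remark 2.** Optimality is over all problems with a given profile, and a particular problem may be easier. The weighting rule comes from the minimax theorem, uses $\Delta$ and $\epsilon$, and need not be efficient. We do not know whether the factors $\Lambda$ and $1+\epsilon/\gamma^2$ in Theorem 2 are necessary.

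## III. Examples

In this section $p>2$, $\tau\le1$ and $n_t\ge\tau^{-2}$, and constants may depend on $p$. We assume $|\mu'-\mu|\le\tau\mu$.

### A. Stochastic convex optimization

Let $\mathcal W$ be the unit ball of $\ell_p$. Let $\mathcal Z$ be any countable family of convex 1-Lipschitz losses with values in $[0,1]$ that contains the linear losses $\ell(w,(i,y))=(1-yw_i)/2$, $y=\pm1$. Uniform convergence can fail here [11], [17], but mirror descent gives a profile of order $\epsilon^{2-p}$ [18]. With enough source data, Theorem 2 gives excess risk $\tau(n_t\tau^2)^{-1/p}$ up to a logarithm.

This rate is also necessary for this problem. Let $\mu$ be uniform on $[K]\times\{\pm1\}$ and $\mu'(i,y)=(1+\tau s_iy)/(2K)$, with $s$ uniform on $\{\pm1\}^K$. The risk of $w$ is $\frac12-\tau\langle w,s\rangle/(2K)$. Take $K$ to be a large multiple of $n_t\tau^2$. By Assouad's lemma, any algorithm gets at most $3K/4$ signs right on average. Hölder's and Jensen's inequalities then give $\mathbb E\langle W,s\rangle\le(3K/4)^{1-1/p}$, while the optimum is $K^{1-1/p}$. The excess risk is therefore $\gtrsim\tau K^{-1/p}$.

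### B. Weighted empirical risk minimization

On the same problem, ERM with any deterministic target weight $\alpha$ has worst-case excess risk $\gtrsim\min(\tau,n_t^{-1/p})$, whatever $n_s$ is.

If $\alpha\le\frac12$, use only $i=1$, and let $y$ have mean $-\tau/4$ under $\mu$ and $\tau/4$ under $\mu'$. The weighted average of the labels has nonpositive mean. By the fourth moment method it is negative with probability bounded away from zero. ERM then has excess risk $\tau/4$.

If $\alpha>\frac12$, take $\mu=\mu'$, with $i$ uniform on $[n_t]$ and $\Pr(y=1)=\frac34$. Fix $i$. With probability at least $1/(4e)$, it occurs exactly once in the target sample, with label $-1$. Independently, by Markov's inequality, the source frequency of $(i,1)$ is below $1/n_t$ with probability at least $\frac14$. When both events occur, ERM sets $w_i<0$. The Hölder argument above gives excess risk $\gtrsim n_t^{-1/p}$.

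At $n_t=\tau^{-p}$, every $\alpha$ therefore gives excess risk $\gtrsim\tau$, while the optimum is about $\tau^{2-2/p}$.

## Appendix

We write $\mu(f)=\sum_z\mu(z)f(z)$ and $\psi_h(x)=\min(x^2/h,|x|)$.

### A. Three lemmas

**Lemma 1 (Learnability limits optimism).** *For $Z_1,\dots,Z_N$ IID from any distribution $\mu$, and any $b\in(0,1]$,*
$$G(N):=Nv(\mu)-\mathbb E\inf_w\sum_{i\le N}\ell(w,Z_i)\le6\sqrt{d(b)N}+2bN.$$

*Proof.* We use induction on $N$; the cases $N\le1$ are trivial. Let $j=\lfloor N/2\rfloor\ge N/3$ and $x=\max(b,\sqrt{d(b)/j})$. Either $x>1$ or $m(x)\le j$, so some learner has excess risk at most $x$ from $j$ samples.

Draw $j$ indices from $[N]$ with replacement, let $J$ be the set drawn, and run this learner on the corresponding points. They are IID from the empirical distribution, so its output satisfies
$$\mathbb E\sum_{i\le N}\ell(W,Z_i)\le Nv(\mu)-G(N)+Nx.$$
Given the indices, each term outside $J$ has mean at least $v(\mu)$. The terms in $J$ have total mean at least $|J|v(\mu)-G(|J|)$. Thus
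$$G(N)\le Nx+\max_{i\le j}G(i)\le(\sqrt3+6/\sqrt2)\sqrt{d(b)N}+2bN,$$
and $\sqrt3+6/\sqrt2<6$. ∎

**Lemma 2 (Near-optimal losses are compressible).** *Let a random element $\theta$ determine a distribution $\mu'$ and a function $f=\ell(w,\cdot)$ with $\mathbb E[\mu'(f)-v(\mu')]\le g$. Fix $b,h\in(0,1]$. Given $\theta$, let $A$ consist of $k=m(b)$ IID draws from $\mu'$. There are a message $Y$, computed from $(\theta,A)$ and fresh noise, and a function $q:\mathcal Z\to[0,1]$, computed from $(A,Y)$, such that*
$$I(\theta;Y\mid A)\lesssim\frac{k(b+g)}h,\qquad\mathbb E\,\mu'(\psi_h(f-q))\lesssim b+g.$$

*Proof.* Write $A=(Z_1,\dots,Z_k)$. Let $Y_j=f(Z_j)+hE_j$, where the $E_j$ are independent with density $\frac12e^{-|t|}$. Let $c_j\in[0,1]$ be the conditional median of $Y_j$ given $(A,Y_{<j})$, and put
$$\xi_j=\mathrm{sign}(Y_j-c_j),\qquad x_j=f(Z_j)-c_j.$$
Each $\xi_j$ is a fair sign given $(A,Y_{<j})$. So $J=\{j:\xi_j=-1\}$ is a uniform subset of $[k]$, independent of $A$.

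The variable $\inf_w\sum_{j\in J}\ell(w,Z_j)$ depends only on $(A,J)$. Its mean is therefore the same as if $J$ were independent of $(\theta,A)$. Using Lemma 1 and $d(b)\le b^2k$,
$$\frac k2\mathbb E\mu'(f)-\frac12\sum_j\mathbb E\,\xi_jf(Z_j)=\mathbb E\sum_{j\in J}f(Z_j)\ge\frac k2\mathbb Ev(\mu')-8bk.$$
On the other hand, $\mathbb E\,\xi_jc_j=0$, so
$$\mathbb E\,\xi_jf(Z_j)=\mathbb E\,\xi_jx_j=\mathbb E\,|x_j|(1-e^{-|x_j|/h})\ge(1-e^{-1})\,\mathbb E\psi_h(x_j).$$
It follows that $\sum_j\mathbb E\psi_h(x_j)\lesssim k(b+g)$.

Two Laplace laws of scale $h$ whose centers differ by $x$ have KL divergence $|x|/h-1+e^{-|x|/h}\le\psi_h(x)/h$. Taking the law centered at $c_j$ as a reference gives $I(\theta;Y_j\mid A,Y_{<j})\le\mathbb E\psi_h(x_j)/h$. Summing over $j$ proves the first bound.

For the second, fix $j$ with $\mathbb E\psi_h(x_j)\lesssim b+g$. Define $q(z)$ as $c_j$ with its argument $Z_j$ replaced by $z$. Given $\theta$, the other points and $Y_{<j}$, the point $Z_j$ has law $\mu'$. Hence $\mathbb E\mu'(\psi_h(f-q))=\mathbb E\psi_h(x_j)$. ∎

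Call $I(\theta;Y\mid A)$ the *cost* of $Y$. If $U,V$ are generated without the noise in $Y$, and $V$ includes $A$, then
$$I(Y;U\mid V)\le I(Y;U,V,\theta\mid A)=\mathrm{cost}(Y).\tag{1}$$
By the chain rule, (1) also holds for several messages with independent noise, with their costs added.

**Lemma 3 (Decoupling one sample).** *Let $Q$ and $Q'$ be the laws of $X\in\mathcal Z$ given $\mathcal G$ and given $(\mathcal G,Y)$, and put $I=I(X;Y\mid\mathcal G)$. Let $(\mathcal G,Y)$ determine a function $u$ with $|u|\le h$. Then*
$$|\mathbb Eu(X)-\mathbb EQ(u)|\le2\sqrt{VI}+hI,$$
*where $V$ may be either $\mathbb EQ(u^2)$ or $\mathbb Eu(X)^2$.*

*Proof.* Write $Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2$. Apply the Cauchy-Schwarz inequality and $\mathbb E\sum_z(\sqrt{Q'}-\sqrt Q)^2\le I$. Exchanging $Q$ and $Q'$ in the identity gives the other choice of $V$. ∎

### B. Proof of Theorems 1 and 2

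Put $b=\epsilon^2/\Delta$ for Theorem 1 and $b=\gamma/\Lambda$ for Theorem 2. In the second case, if $b<\epsilon$ then $n_t\ge m(\epsilon)$ and the target sample alone suffices. So we may assume $\epsilon\le b\le1$.

**Step 1: Clipping the likelihood ratio.** Let $\rho$ be $\mu'/\mu$ clipped to $[1-a,1+a]$, with $\rho=1$ where $\mu=0$. We claim that
$$\|\mu'-\rho\mu\|_1\lesssim\epsilon,\qquad\mu((\rho-1)^2)\le\kappa\tag{2}$$
for the following choices of $a\le\frac12$ and $\kappa$.

For Theorem 1, take $a=\frac12$ and $\kappa=C\Delta$. At each point, both $|\mu'-\rho\mu|$ and $\mu(\rho-1)^2$ are $\lesssim(\sqrt\mu-\sqrt{\mu'})^2$. This gives (2), since $\Delta\le\epsilon$.

For Theorem 2, take $a=2\epsilon/\gamma\le2/\Lambda\le\frac12$ and $\kappa=a^2$. Let $E$ be either $\{\mu'>(1+a)\mu\}$ or $\{\mu'<(1-a)\mu\}$. Then
$$\delta:=|\mu'(E)-\mu(E)|\ge\tfrac{2a}3\max(\mu(E),\mu'(E)).$$
Suppose $\delta\ge\epsilon$, and multiply the indicator of $E$ by an independent $\mathrm{Ber}(\epsilon/\delta)$ variable. By data processing, this gives an admissible Bernoulli pair with difference $\epsilon$ and maximum at most $3\gamma/4$. That contradicts the definition of $\gamma$. So $\delta<\epsilon$ for both sets, and (2) follows.

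Since $\mu\le2\rho\mu$, (2) implies
$$\mu(u)\le2\mu'(u)+C\epsilon\quad\text{for all }u:\mathcal Z\to[0,1].\tag{3}$$

**Step 2: The algorithm.** Let $n=\lceil d^*(b)/\epsilon^2\rceil$ for Theorem 1 and $n=\lceil\Lambda^2d(b)/\epsilon^2\rceil$ for Theorem 2. Let $m=m(\epsilon)$ and
$$N=\lceil K(1+\kappa/\epsilon)\,d^*(\epsilon)/\epsilon^2\rceil,$$
where $K\ge32$ is a constant chosen at the end. The assumed sample sizes allow us to form three disjoint groups:

- a *pool* $X_1,\dots,X_N$ of source points;
- a *stream* of $n$ pairs, each with one source point and one target point;
- a *reserve* of $Cn$ target points.

Choose $t$ uniformly from $\{0,\dots,n-1\}$. Let $\mathcal O$ consist of $t$, the pool, the reserve and the first $t$ pairs. A *weighting rule* maps $\mathcal O$ to $\bar\rho\in[\frac12,\frac32]^N$.

Draw $8m$ candidate indices uniformly from $[N]$ with replacement. Accept each candidate $i$ independently with probability $\bar\rho_i/2$. Run the learner for accuracy $\epsilon$ on the first $m$ accepted points. If there are too few, return a fixed hypothesis. Let $\hat f$ be the loss function of the output.

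Because $\mathcal O$ takes countably many values, the weighting rules form a compact metrizable product space. For each pair $(\mu,\mu')$, the excess risk is continuous in the rule, by dominated convergence. Apply the minimax theorem [19] to the bilinear game between randomized rules and finitely supported priors on admissible pairs. It then suffices to find, for each such prior, a rule with average excess risk $O(\epsilon)$.

Fix a prior, and let $P=(\mu,\mu')$ be drawn from it. We use the rule
$$\bar\rho_i=\mathbb E[\rho(X_i)\mid\mathcal O].$$
Let $f^*$ be the loss of a hypothesis, determined by $P$, with $\mu'(f^*)\le v(\mu')+\epsilon$.

Given $\mathcal O$, the accepted points are IID from the weighted pool. Too few are accepted with probability at most $2/m\le2\epsilon$, by Chebyshev's inequality. Also, $\hat f$ is independent of $P$ given $\mathcal O$. Hence
$$T:=\frac1N\sum_i\mathbb E\,\rho(X_i)\hat f(X_i)=\frac1N\sum_i\mathbb E\,\bar\rho_i\hat f(X_i)\le\frac1N\sum_i\mathbb E\,\bar\rho_if^*(X_i)+C\epsilon.\tag{4}$$
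Step 4 bounds $T$ from above, and Step 5 bounds it from below.

**Step 3: Chaining.** Let $f,g$ be as in Lemma 2, with $\theta$ including $P$, and let $s\in[\epsilon,1]$. Apply the lemma with $h=1$ at each scale $s_l=2^ls\le1$, using separate samples and noise. Call the approximants $q_l$, and set $q_l=0$ once $s_l>1$.

The *pieces* $u_l=q_l-q_{l+1}$ sum to $q_0$. Each uses at most two messages, of total cost $I_l$. By Lemma 2 and (3),
$$V_l:=\mathbb E(\mu+\mu')(u_l^2)\lesssim s_l+g,\qquad I_l\lesssim m(s_l)(s_l+g),\qquad\mathbb E\mu((f-q_0)^2)\lesssim s+g.\tag{5}$$
We have $m(s_l)\le2d(s_l)/s_l^2\le2\cdot4^{-l}m(s)$. So the chain uses $O(m(s))$ samples, and for any integer $M\ge m(s)$,
$$\sum_l\Big(\sqrt{V_lI_l/M}+I_l/M\Big)\lesssim\sqrt{d^*(s)/M}+g\sqrt{m(s)/M}.\tag{6}$$

**Step 4: The weights are accurate on $f^*$.** Fix $i$, and let $\mathcal G$ be $\mathcal O$ without $X_i$. Put $\bar\mu=\mathbb E[\mu\mid\mathcal G]$ and $\bar\mu'=\mathbb E[\mu'\mid\mathcal G]$. Define $r:\mathcal Z\to[1-a,1+a]$ by $r\bar\mu=\mathbb E[\rho\mu\mid\mathcal G]$. Bayes' rule gives $\bar\rho_i=r(X_i)$. By (2),
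$$\|r\bar\mu-\bar\mu'\|_1\lesssim\epsilon,\qquad\mathbb E\mu((r-\rho)^2)\le\kappa.\tag{7}$$
The second bound holds because the conditional mean minimizes squared error.

We apply Lemma 2 with $\theta=P$, $f=f^*$ and $g=\epsilon$, always taking its samples from the reserve. Let $u$ be a piece that uses messages $Y$ of total cost $I$, with $|u|\le h$ and $\mathbb E(\mu+\mu')(u^2)\le V$. Let $(X,X')$ be pair number $t+1$ of the stream. Since $t$ is uniform, the chain rule and (1) give $I(X,X';Y\mid\mathcal G)\le I/n$. Two applications of Lemma 3 yield
$$|\mathbb E(\mu-\bar\mu)(ru)|+|\mathbb E(\mu'-\bar\mu')(u)|\lesssim\sqrt{VI/n}+hI/n.\tag{8}$$

We now construct a sum $F$ of pieces such that $|F|\le2$, the right sides of (8) add up to $O(\epsilon)$, and
$$|\mathbb E\mu((r-\rho)(f^*-F))|\lesssim\epsilon.\tag{9}$$

*For Theorem 1,* take the chain with $s=b$ and let $F=q_0$. By (6) and $g\le b$, the errors add up to $O(\sqrt{d^*(b)/n})=O(\epsilon)$. By (5), (7) and Cauchy-Schwarz, the left side of (9) is $\lesssim\sqrt{\Delta b}=\epsilon$.

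*For Theorem 2,* start with the same chain. Its errors again add up to $O(\epsilon)$, since $d^*(b)\lesssim\Lambda^2d(b)$. Put $q^{(0)}=q_0$. For $1\le j\le\Lambda$, let $q^{(j)}$ come from Lemma 2 at scale $b$ with $h_j=2^{-j}$. This uses $\Lambda m(b)\lesssim n$ further samples.

Let $x^{(j)}=q^{(j)}-q^{(j-1)}$, and let $u^{(j)}$ be $x^{(j)}$ clipped to $[-h_j,h_j]$. Pointwise,
$$(u^{(j)})^2/h_j+|x^{(j)}-u^{(j)}|=\psi_{h_j}(x^{(j)})\lesssim\psi_{h_j}(f^*-q^{(j)})+\psi_{h_{j-1}}(f^*-q^{(j-1)}).$$
The right side has mean $O(b)$ under $\mu'$, and also under $\mu$ by (3). Thus the piece $u^{(j)}$ has $V\lesssim h_jb$ and $I\lesssim d(b)/(bh_j)$. Its error in (8) is $\lesssim\sqrt{d(b)/n}+d(b)/(bn)\lesssim\epsilon/\Lambda$.

Take $F=q_0+\sum_ju^{(j)}$, so that $|F|\le2$. Since $|x|\le h+\psi_h(x)$,
$$\mathbb E\mu(|f^*-F|)\le\mathbb E\mu\Big(|f^*-q^{(\Lambda)}|+\sum_j|x^{(j)}-u^{(j)}|\Big)\lesssim2^{-\Lambda}+\Lambda b\lesssim\gamma.$$
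As $|r-\rho|\le2a=4\epsilon/\gamma$, this proves (9).

In both cases, consider the quantities
$$\mathbb E\mu(rF),\quad\mathbb E\bar\mu(rF),\quad\mathbb E\bar\mu'(F),\quad\mathbb E\mu'(F),\quad\mathbb E\mu(\rho F).$$
Consecutive ones differ by $O(\epsilon)$, by (8), (7), (8) and (2) respectively. With (9), this gives $\mathbb E\,\bar\rho_if^*(X_i)=\mathbb E\mu(rf^*)\le\mathbb E\mu(\rho f^*)+C\epsilon$. By (2) and (4),
$$T\le\mathbb Ev(\mu')+C\epsilon.\tag{10}$$

**Step 5: The output generalizes from the pool.** Now let $g=\mathbb E[\mu'(\hat f)-v(\mu')]$, the quantity to be bounded. Let $J$ be the set of candidate indices. It is independent of $P$ and the pool, and $|J|\le N/2$.

*Points in $J$.* For the analysis only, keep each such point with probability $\rho(X_i)/2$. The kept points are IID from $\rho\mu/\mu(\rho)$, and their expected number is $|J|\mu(\rho)/2$. Concavity of the infimum, Lemma 1 at scale $\epsilon$, and (2) give
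$$\mathbb E\sum_{i\in J}\rho(X_i)\hat f(X_i)\ge2\,\mathbb E\inf_w\sum_{i\text{ kept}}\ell(w,X_i)\ge\mathbb E[|J|v(\mu')]-C\epsilon N.\tag{11}$$

*Points outside $J$.* Apply Step 3 to $\hat f$ with $s=\epsilon$. Here $\theta$ consists of $P$, the data and all randomness of the algorithm. The samples for Lemma 2 are new draws used only in the analysis.

Let $\mathcal H$ consist of these draws, $P$, the candidate indices, the points $X_J$, and the learner's random seed. Given $\mathcal H$, the points $X_{J^c}$ are IID from $\mu$. Let $i$ be uniform on $J^c$. By independence, for any $Y$ generated without using $i$,
$$I(X_i;Y\mid\mathcal H,i)\le\frac2N\,I(X_{J^c};Y\mid\mathcal H).\tag{12}$$

Write $\hat f=\sum_lu_l+(\hat f-q_0)$. For the messages used by $u_l$, the last mutual information is at most $I_l$, by (1). The remainder $\hat f-q_0$ is determined by $\mathcal H$, the message for $q_0$, and the vector $B$ of acceptance bits. Comparing $B$ with fair bits gives
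$$I(X_{J^c};B\mid\mathcal H)\le\frac{8m}N\sum_{j\le N}\mathbb E(\bar\rho_j-1)^2\le8m\kappa.$$
So for the remainder, the right side of (12) is $\lesssim m(\kappa+\epsilon+g)/N\lesssim(\epsilon+g)/K$. Its second moment under $\mu$ is $\lesssim\epsilon+g$, by (5).

Put $\omega=1-|J|/N\in[\frac12,1]$. Apply Lemma 3, conditioning on $(\mathcal H,i)$, to $\omega\rho$ times each piece and to $\omega\rho$ times the remainder. Using (6) with $M=N$, we obtain
$$\frac1N\,\mathbb E\sum_{j\notin J}\rho(X_j)\hat f(X_j)\ge\mathbb E[\omega\,\mu(\rho\hat f)]-\frac{C(\epsilon+g)}{\sqrt K}.$$
By (2), the first term on the right is at least $\mathbb E[\omega v(\mu')]+g/2-C\epsilon$. Adding (11) divided by $N$ gives
$$T\ge\mathbb Ev(\mu')+\frac g2-C\epsilon-\frac{C(\epsilon+g)}{\sqrt K}.$$
The constants $C$ here and in (10) do not depend on $K$. For $K$ large enough, the two bounds give $g\lesssim\epsilon$. ∎

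### C. Proof of Theorem 3

Assume the first condition, and put $\gamma=\gamma(\epsilon)$ and $d_0=d(\gamma)$. Choose an admissible Bernoulli pair with difference at least $\epsilon$ and maximum at most $\min(1,2\gamma)$. Multiplying both parameters by a factor in $[0,1]$ preserves admissibility. We can therefore arrange that
$$|p-p'|=\epsilon/4,\qquad r:=\max(p,p')\le\min(1/4,\gamma/2).$$
Let $K=\lfloor d_0/(18r)\rfloor$. Since $d_0\ge5$, we have $K\ge1$ and $K\ge d_0/(36r)$.

*The problem.* Let $\mathcal Z=\{0\}\cup([K]\times\{\pm1\})$ and $\mathcal W=\{\pm1\}^K\cup\{\star\}$. A classifier $w$ has loss $\mathbf 1\{w_i\ne y\}$ at $(i,y)$ and loss $0$ at $0$. The fallback $\star$ has constant loss $2r$.

We check that $d$ is a profile. For accuracy $x\ge2r$, return $\star$. For $x<2r$, use ERM with $m=m(x)\ge d_0/x^2\ge18rK/x^2$ samples. Put $\lambda=x/(8r)\le\frac14$. For any $U\in[0,1]$ we have $\mathbb Ee^{-\lambda U}\le e^{-\lambda(1-\lambda)\mathbb EU}$. Writing $L$ and $\hat L$ for the true and empirical risks, it follows that
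$$\mathbb E\max_w\big[(1-\lambda)L(w)-\hat L(w)\big]\le\frac{\log|\mathcal W|}{\lambda m}\le\frac{1.1K}{\lambda m}\le\frac x2.$$
The optimal risk is at most $2r$, so ERM has excess risk at most $(2r\lambda+x/2)/(1-\lambda)\le x$.

*The distributions.* For $s\in\{\pm1\}^K$, map a bit to $\mathcal Z$ as follows. Draw $i$ uniformly from $[K]$. Send the bit $1$ to $(i,s_i)$. Send the bit $0$ to $(i,-s_i)$ with probability $p/(1-p)$, and to $0$ otherwise.

Let $\mu$ and $\mu'_s$ be the images of $\mathrm{Ber}(p)$ and $\mathrm{Ber}(p')$. The pair is admissible by data processing. The source gives mass $p/K$ to every $(i,y)$, so it does not depend on $s$. The target gives mass $p'/K$ to $(i,s_i)$ and $p''/K$ to $(i,-s_i)$, where $p''=p(1-p')/(1-p)$. These numbers satisfy
$$\epsilon/4\le|p'-p''|\le\epsilon/3,\qquad r\le\max(p',p'')\le4r/3.$$
Hence $\star$ is worse than every classifier, and we may assume that the algorithm returns a classifier. Each coordinate on which it differs from the optimal classifier costs at least $\epsilon/(4K)$.

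Flipping one coordinate of $s$ changes the target by squared Hellinger distance
$$\frac2K\big(\sqrt{p'}-\sqrt{p''}\big)^2\le\frac{2\epsilon^2}{9Kr}\le\frac{8\epsilon^2}{d_0}.$$
With $n_t\le d_0/(32\epsilon^2)$, the two laws of the data are within $\frac12$ in total variation. For uniform $s$, each coordinate is therefore wrong with probability at least $\frac14$. The average excess risk is at least $\epsilon/16$.

Under the second condition, use the same construction with $p=0$, $p'=\epsilon/4$ and $d_0=d(\epsilon)$, and let the source equal the target $\mu'_s$. The argument then applies with $n_s+n_t$ in place of $n_t$. ∎
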